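# EXACT STABILITY OF MINIMAL POINT SETS FOR PERTURBED SET-VALUED OPTIMIZATION PROBLEMS VIA NONCONVEX ORDERING SETS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $E$ be an improvement set in a Banach space ordered by a solid cone, let $K$ be the set of its positive multiples, and let $P$ be the closed convex hull of $K$. For set-valued optimization problems with compact image sets, under convergence of the constraint sets and continuous Hausdorff convergence of the objectives, we determine all Painlevé-Kuratowski limits of Borwein $E$-minimal point sets. If $P$ is pointed, these limits are exactly the closed sets of weakly $K$-minimal points that contain every point which is globally minimal for $\operatorname{cl}K$ and locally minimal for $P$. Lower convergence holds for all such problems if and only if $K\cup\{0\}$ is a closed convex pointed cone. These results replace a theorem of Wang, Shao and Peng, which we show to fail for a nonconvex $E$. For $E$-minimal points, we obtain the exact upper bound for every $E$, and the exact lower bound under a tangential condition on $E$ at the origin.

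**Key words:** *set-valued optimization, improvement set, nonconvex ordering, Borwein proper minimal point, Painlevé-Kuratowski convergence, scalarization*

**Mathematics Subject Classification:** *49K40, 90C29, 90C31*

## 1 Introduction

The objective and the constraints of an optimization model are usually known only approximately, so it matters which optimal values survive a small change of the data. For orders given by convex cones, this question has a long history. Penot and Sterna-Karwat [17] studied the continuity of efficient sets. Attouch and Riahi [1], Huang [11], and Lucchetti and Miglierina [13] proved convergence theorems for vector and set-valued problems.

Improvement sets, introduced by Chicco et al. [5], describe more general preferences. Stability in this setting was investigated by Zhao and Yang [20], Lalitha and Chatterjee [12], Oppezzi and Rossi [14, 15] and, for set relations, by Peng et al. [16]. Recent existence results are given by Han [9]. An improvement set need not be convex, and the preference it defines need not be transitive; see [10] for optimization with nonconvex cones.

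The closest work to ours is that of Wang, Shao and Peng [18], on a perturbed set-valued optimization problem (PSOP) with constraints. For $E$-minimal and Borwein $E$-minimal points, they state upper convergence when $E$ is open (Theorems 4.3 and 4.5) and lower convergence when $E$ is closed (Theorems 5.1 and 5.2, the latter under further hypotheses). No improvement set is both open and closed, so these statements never give two-sided convergence. Moreover, Example 5.1 below shows that their Theorem 5.2 is false as stated.

The purpose of this paper is to replace these sufficient conditions by exact ones. We assume that the image sets are compact, but we assume no convexity of $E$, of the objectives or of the constraints. Put $K=(0,\infty)E$, $P=\operatorname{cl}\operatorname{conv}K$ and $M=f(S)$. When $P$ is pointed, the possible limits of $BEMin\,f_n(S_n)$ are precisely the closed sets $L$ with
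$$\operatorname{Min}_{\operatorname{cl}K}M\cap\operatorname{LMin}_PM\ \subseteq\ L\ \subseteq\ \operatorname{Min}_{\operatorname{int}K}M,$$
where LMin denotes local minimality (Theorem 5.7). Thus perturbations convexify the order between nearby points, but not between distant ones. Theorem 5.6 describes the limits for every improvement set, and Corollary 5.8 identifies all $E$ for which the conclusion of [18, Theorem 5.2] holds in this setting. Theorems 4.1 and 5.2 give exact bounds for $E$-minimal points, the lower one under condition (B) of Sect. 5.

When $K\cup\{0\}$ is a closed convex pointed cone, lower convergence follows in the usual settings from the stability of efficient sets [1, 17] and the density of proper efficient points [4, 8]. We do not claim that case as new. Our paths and traps are modelled on Conley's chain theory [6] and on its version for cone fields by Bernard and Suhr [3]. The zigzag argument in Lemma 5.1 is the one behind the relaxation theorem for differential inclusions [2].

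Sect. 2 fixes the setting, and Sect. 3 describes the image sets of (PSOP). Sects. 4 and 5 treat upper and lower convergence. Sect. 6 characterizes the stable points by scalarization.

## 2 Preliminaries

Let $X$ and $W$ be real Banach spaces, $A\subset X$ a nonempty compact set, and $C\subset W$ a closed convex pointed cone with nonempty interior. We write $B$ for the closed unit ball of $W$ and $d_H$ for the Hausdorff distance. Fix $e$ with $e+B\subset\operatorname{int}C$. Then $\|e\|>1$, and
$$C_0:=\{te+w:\ t\ge0,\ \|w\|\le t\}$$
is a closed convex cone with $C_0\setminus\{0\}\subset\operatorname{int}C$.

**Definition 2.1** ([5, 18]). A nonempty set $H\subset W$ is an *improvement set* if $0\notin H$ and $H+C=H$.

Every improvement set satisfies
$$\operatorname{cl}H+\operatorname{int}C\subseteq\operatorname{int}H.\tag{2.1}$$
Throughout, $E$ is an improvement set and
$$K:=\{tv:\ t>0,\ v\in E\},\qquad P:=\operatorname{cl}\operatorname{conv}K.$$
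Then $K$ is also an improvement set. We have $\operatorname{int}C\subset\operatorname{int}K$, because a large multiple of any interior point of $C$ lies in $E$.

**Definition 2.2.** For $D,G\subset W$, let
$$\operatorname{Min}_GD:=\{y\in D:\ (y-D)\cap G\subseteq\{0\}\}.$$
Let $\operatorname{LMin}_GD$ be the set of $y$ such that $y\in\operatorname{Min}_G(D\cap(y+\rho B))$ for some $\rho>0$. As in [12, 18], the sets of $E$-minimal, weak $E$-minimal and Borwein $E$-minimal points are
$$EMin\,D:=\operatorname{Min}_ED,\qquad EWMin\,D:=\operatorname{Min}_{\operatorname{int}E}D,$$
$$BEMin\,D:=\{y\in D:\ \operatorname{clcone}(y-D)\cap E=\emptyset\}.$$

In the last formula, $E$ can be replaced by $K$. Hence $BEMin\,D\subseteq\operatorname{Min}_KD$, with equality if $D$ is finite or $K$ is open. We shall also use the fact that a compact set not containing $0$ generates a closed cone.

For sets $D_n$, $\liminf D_n$ consists of the limits, and $\limsup D_n$ of the cluster points, of sequences $y_n\in D_n$. We write $D_n\xrightarrow{P.K.}D$ if both equal $D$.

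Let $S\subset A$ be nonempty and compact. Let $f:A\rightrightarrows W$ have nonempty compact values and be continuous for $d_H$. We consider
$$(PSOP):\qquad \min{}_E\ f_n(x)\quad\text{s.t. }x\in S_n,$$
and put $M:=f(S)$ and $M_n:=f_n(S_n)$. The set $M$ is compact.

**Definition 2.3.** The perturbation $(S_n,f_n)$ is *admissible* if

(i) the sets $S_n\subset A$ are nonempty and compact, and $S_n\xrightarrow{P.K.}S$;

(ii) each $f_n$ has nonempty compact values, and $d_H(f_n(x_n),f(x))\to0$ whenever $x_n\to x$ in $A$;

(iii) each $M_n$ is compact.

**Remark 2.4.** In [18], $S_n$ is the approximate solution set of a quasi-equilibrium problem. As in Sects. 4 and 5 of that paper, its particular form plays no role. Condition (ii) is continuous convergence in the form used there (see [18, Lemma 3.2]).

Condition (iii) is automatic if $f_n$ is upper semicontinuous. It is not listed in [18], but it cannot be omitted for Borwein points. Indeed, for $K=\mathbb R^2_+\setminus\{0\}$, the sets $\{(1,-1)\}\cup\{(t,t):0<t\le1/n\}$ have the single Borwein point $(1,-1)$, while their limit also has the Borwein point $0$.

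The theory of Borwein points splits according to the condition
$$\text{(A)}\qquad K\cap(-P)=\emptyset,$$
which holds in particular if $P$ is pointed.

**Lemma 2.5.** (i) *For every separable closed subspace $W_0$, there is $\ell\in W^*$ that is positive on $(P\cap W_0)\setminus(-P)$. Under* (A), *such an $\ell$ is positive on $K\cap W_0$.*

(ii) *If* (A) *fails, there is a nonempty compact set $Q\subset B$ such that $BEMin(D+tQ)=\emptyset$ for all $D\subset W$ and $t>0$.*

*Proof.* (i) This is the classical Krein-Rutman argument. Consider the functionals of norm at most one that are nonnegative on $P$. Choose a sequence $\ell_i$ of them whose restrictions to $W_0$ are weak\* dense among all such restrictions. If $p\in P\cap W_0$ and $-p\notin P$, separation gives $\ell_i(p)>0$ for some $i$. Take $\ell=\sum2^{-i}\ell_i$.

(ii) Let $k_1\in K\cap(-P)$. There are $k_2,k_3,\dots\in K$ such that $-k_1$ lies in the closed convex cone generated by all the $k_i$. After rescaling, $\sum\|k_i\|\le1$. The operator $J\xi=\sum\xi_ik_i$ from $l^2$ to $W$ is compact. So the image $Q$ of the closed unit ball $U$ of $l^2$ is a compact convex subset of $B$.

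For $\xi\in U$, the cone $\operatorname{clcone}(\xi-U)$ contains every $h$ with $\langle h,\xi\rangle\ge0$. Thus the closed convex cone $\operatorname{clcone}(J\xi-Q)$ contains $k_i$ if $\xi_i\ge0$, and $-k_i$ otherwise. If it contains all the $-k_i$, it contains $k_1$. In every case it meets $K$. Finally, if $y=a+tq$ with $a\in D$ and $q\in Q$, then $y-(D+tQ)\supseteq t(q-Q)$. □

## 3 Convergence of the Image Sets for (PSOP)

In this section, we reduce the perturbations of (PSOP) to Hausdorff perturbations of $M$.

**Lemma 3.1.** *For every admissible perturbation, $d_H(M_n,M)\to0$.*

*Proof.* Let $y_j\in f_{n_j}(x_j)$ with $x_j\in S_{n_j}$ and $n_j\to\infty$. Along a subsequence, $x_j\to x\in S$, and so $d(y_j,f(x))\to0$. Hence $\sup_{y\in M_n}d(y,M)\to0$. Conversely, (i) and (ii) of Definition 2.3 give $d(y,M_n)\to0$ for each $y\in M$. This convergence is uniform because $M$ is compact. □

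**Theorem 3.2.** *Let $S_n$ satisfy Definition 2.3(i), and let $D_n$ be nonempty compact sets with $d_H(D_n,M)\to0$. There are continuous compact-valued maps $f_n$, converging uniformly to $f$, such that $(S_n,f_n)$ is admissible and*

(i) *$D_n\subseteq M_n\subseteq D_n+(C_0\cap s_nB)$ for some $s_n\to0$;*

(ii) *$EMin\,D_n\subseteq EMin\,M_n$;*

(iii) *$BEMin\,M_n\subseteq BEMin\,D_n$ and $\operatorname{Min}_{\operatorname{int}K}M_n\subseteq\operatorname{Min}_{\operatorname{int}K}D_n$;*

(iv) *every point of $BEMin\,D_n$ that is isolated in $D_n$ belongs to $BEMin\,M_n$.*

*Proof.* By Lemma 3.1, there are positive numbers $r_n\to0$ with $r_n\ge d_H(D_n,f(S_n))$. Define
$$\theta_n(a,b)=\min\{1,\max\{0,\|a-b\|/r_n-1\}\},$$
$$h_n(a,b)=a+\theta_n(a,b)(b-a+2r_ne),\qquad f_n(x)=h_n(D_n\times f(x)).$$
The map $f_n$ is continuous and compact-valued. Put $s_n=2r_n(1+\|e\|)$. Since $\theta_n(a,b)<1$ implies $\|a-b\|<2r_n$, we always have $\|h_n(a,b)-b\|\le s_n$. Thus $f_n\to f$ uniformly, and the perturbation is admissible.

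Each $a\in D_n$ is within $r_n$ of some $b\in f(S_n)$, and then $h_n(a,b)=a$. Now take any $a\in D_n$ and $b\in f(S_n)$. If $\theta_n(a,b)<1$, then $h_n(a,b)-a\in C_0\cap s_nB$. Otherwise $h_n(a,b)=b+2r_ne$, and the same inclusion holds with $a$ replaced by a point of $D_n$ within $r_n$ of $b$. This proves (i).

Assertion (ii) follows from (i) and $E+C=E$. Assertion (iii) follows from $D_n\subseteq M_n$ and $M_n\setminus D_n\subset D_n+\operatorname{int}K$.

For (iv), let $y$ be such a point. The set $D'=M_n\cap((D_n\setminus\{y\})+C_0)$ is compact. The set $y-D'$ misses $K\cup\{0\}$, since otherwise $y-D_n$ would meet $K$. Therefore
$$\operatorname{clcone}(y-M_n)\subseteq(-C_0)\cup\operatorname{cone}(y-D'),$$
and the right-hand side misses $K$. □

Every perturbation whose existence is asserted below comes from Theorem 3.2. So its constraint sets can be prescribed in advance, and its objectives are continuous and uniformly convergent. The phrase "for all data" will mean for all $A$, $S$, $f$ and all admissible perturbations. Every nonempty compact set occurs as $M$, since $f$ may be constant.

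## 4 Upper Painlevé-Kuratowski Convergence of Solutions for (PSOP)

We first find the smallest sets containing all upper limits.

**Theorem 4.1.** *For every improvement set $E$, with unions taken over all admissible perturbations,*
$$\bigcup\limsup_{n\to\infty}EMin\,M_n=EWMin\,M,\qquad\bigcup\limsup_{n\to\infty}BEMin\,M_n=\operatorname{Min}_{\operatorname{int}K}M.$$
*The inclusion $\limsup EMin\,M_n\subseteq EMin\,M$ holds for all data if and only if $E$ is open. The inclusion $\limsup BEMin\,M_n\subseteq BEMin\,M$ holds for all data if and only if $K$ is open.*

*Proof.* Let $H$ be $E$ or $K$. As in [18, Theorem 4.2],
$$\limsup_{n\to\infty}\operatorname{Min}_{\operatorname{int}H}M_n\subseteq\operatorname{Min}_{\operatorname{int}H}M.\tag{4.1}$$
Indeed, a relation $y-m\in\operatorname{int}H$ between points of $M$ persists for nearby points of $M_n$. This gives the inclusions $\subseteq$.

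Let $y\in\operatorname{Min}_{\operatorname{int}H}M$, and put $y_n=y-e/n$ and $D_n=M\cup\{y_n\}$. By (2.1), $y_n-M$ misses $\operatorname{cl}H$. For $H=E$, this gives $y_n\in EMin\,D_n$. For $H=K$, we have $0\in\operatorname{cl}K$, so $y_n$ is an isolated Borwein $E$-minimal point of $D_n$. Theorem 3.2 gives the inclusions $\supseteq$.

Openness is sufficient by these two formulas. If $v\in H\setminus\operatorname{int}H$ and $M=\{0,v\}$, then $v\in\operatorname{Min}_{\operatorname{int}H}M\setminus\operatorname{Min}_HM$. So openness is also necessary. □

**Remark 4.2.** Openness of $K$ is weaker than the openness of $E$ assumed in [18, Theorem 4.5]. For example, the closed set $E=e+C$ gives $K=\operatorname{int}C$.

## 5 Lower Painlevé-Kuratowski Convergence of Solutions for (PSOP)

In this section, we treat $E$-minimal points first and Borwein $E$-minimal points afterwards. Both rest on the following construction.

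For an improvement set $H$, define
$$\mathcal T_H:=\{0\}\cup\{\lim v_j/t_j:\ v_j\in H,\ t_j\downarrow0\},\qquad P_H:=\operatorname{cl}\operatorname{conv}\mathcal T_H.$$
Thus $P_K=P$, and $P_E=\{0\}$ if $0\notin\operatorname{cl}E$.

Let $N_\delta:=\{w:d(w,M)<\delta\}$ and $\emptyset\ne T\subseteq M$. A *$\delta$-path from $T$* is a finite sequence $w_0,\dots,w_\nu$ in $N_\delta$, with $\nu\ge0$, such that $d(w_0,T)<\delta$ and $w_{i-1}-w_i\in\operatorname{int}H$ for $1\le i\le\nu$. Let $R_\delta(T)$ be the set of last terms of these paths, and put
$$u(w):=\min\{d(w,R_\delta(T)),\ \delta/2\}.\tag{5.1}$$
This function is 1-Lipschitz, and it vanishes wherever $d(w,T)<\delta$.

**Lemma 5.1.** *We have $u(w')\le u(w)$ in each of the following cases:*

(i) *$w-w'\in\operatorname{cl}H$ and $w'\in N_{\delta/2}$;*

(ii) *$w-w'\in P_H$ and $[w',w]\subset N_{\delta/2}$.*

*Proof.* (i) By continuity and (2.1), we may assume that $w-w'\in\operatorname{int}H$. We may also assume that $u(w)<\delta/2$. If $r\in R_\delta(T)$ and $\|r-w\|<\delta/2$, then $r'=w'+r-w$ lies in $N_\delta$ and $r-r'\in\operatorname{int}H$. Hence $r'\in R_\delta(T)$, and $u(w')\le\|r-w\|$. Take the infimum over $r$.

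(ii) Let $\Gamma$ be the set of $p$ such that $u(w-p)\le u(w)$ whenever $[w-p,w]\subset N_{\delta/2}$. It is closed, because $u$ is continuous and $N_{\delta/2}$ is open.

Let $p=\lim v_j/t_j\in\mathcal T_H$. Repeated use of (i) gives $\lfloor1/t_j\rfloor v_j\in\Gamma$, and so $p\in\Gamma$.

Next let $p=p_1+\dots+p_s$ with $p_i\in\mathcal T_H$, and let $[w-p,w]\subset N_{\delta/2}$. Starting at $w$, subtract $p_1/j,\dots,p_s/j$ in turn, and do this $j$ times. The resulting polygon ends at $w-p$ and stays within $\sum\|p_i\|/j$ of the segment. For large $j$ it lies in $N_{\delta/2}$, so $u$ does not increase from one vertex to the next. Thus $p\in\Gamma$, and $P_H\subseteq\Gamma$. □

For $E$-minimal points, we use the following condition.

**(B)** There is $\ell\in W^*$ with $\ell(p)\ge\|p\|$ on $P_E$, and $d(v,P_E)=o(\|v\|)$ as $v\to0$ in $E$.

It holds trivially if $0\notin\operatorname{cl}E$. By compactness of the unit sphere, it also holds if $\dim W<\infty$ and $P_E$ is pointed.

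Let $Z_E$ be the set of $y\in\operatorname{Min}_{\operatorname{cl}E}M$ for which there is $c>0$ such that
$$d(y-m,P_E)\ge c\|y-m\|\quad\text{for all }m\in M\text{ near }y.\tag{5.2}$$

**Theorem 5.2.** *Assume* (B). *Every admissible perturbation satisfies*
$$\operatorname{cl}Z_E\subseteq\liminf_{n\to\infty}EMin\,M_n.$$
*For each $y\notin\operatorname{cl}Z_E$, some admissible perturbation satisfies $y\notin\limsup EWMin\,M_n$.*

*Proof.* We use paths with $H=E$. By (B),
$$\|v\|\le\ell(v)+(1+\|\ell\|)\,d(v,P_E)\quad\text{for all }v\in W.\tag{5.3}$$
Given $\kappa>0$ with $\kappa(1+\|\ell\|)\le1/2$, choose $r>0$ such that $d(v,P_E)\le\kappa\|v\|$ on $\operatorname{cl}E\cap rB$. On that set, $\ell(v)\ge\|v\|/2$. Since $d(\cdot,P_E)$ is subadditive, every finite sum $s$ of elements of $\operatorname{cl}E\cap rB$ satisfies
$$d(s,P_E)\le2\kappa\ell(s)\le2\kappa\|\ell\|\,\|s\|.\tag{5.4}$$

*Step 1.* Suppose that $a\in M$, $y\in W$, $0<\delta\le\varepsilon\le r/4$ and $R_\delta(\{a\})\subseteq y+\varepsilon B$. We show that $y+2\varepsilon B$ meets $Z_E$, and that it meets $EMin\,M_n$ for large $n$.

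Take $u$ from (5.1) with $T=\{a\}$, and $\eta>0$ with $\eta\operatorname{diam}\ell(N_\delta)<\delta/2$. Let $D$ be compact with $d_H(D,M)<\delta/2$, and let $z$ minimize $u+\eta\ell$ on $D$. As $u$ vanishes somewhere on $D$, we have $u(z)<\delta/2$. Hence $z\in y+2\varepsilon B$.

If $m\in D$ and $z-m\in\operatorname{cl}E$, then $u(m)\le u(z)$ by Lemma 5.1(i). So $m\in y+2\varepsilon B$ too, and $\ell(z-m)\ge\|z-m\|/2$. The choice of $z$ forces $m=z$. Thus $z\in\operatorname{Min}_{\operatorname{cl}E}D$. Taking $D=M_n$ proves the assertion about $EMin\,M_n$.

Now take $D=M$. Let $m\in M$ and $p\in P_E$ satisfy $\|z-m-p\|\le\|z-m\|<\delta/4$. Then $\|p\|<\delta/2$, and Lemma 5.1(ii) gives
$$u(m)\le u(m+p)\le u(z)+\|z-m-p\|.$$
Taking the infimum over $p$, we get $\eta\ell(z-m)\le u(m)-u(z)\le d(z-m,P_E)$. Together with (5.3), this proves (5.2) at $z$. So $z\in Z_E$.

*Step 2.* Let $y\in Z_E$, with constant $c$. Choose $\kappa$ so that also $2\kappa\|\ell\|<c$. Let $\varepsilon\le r/4$ be so small that (5.2) holds on $M\cap(y+\varepsilon B)$. We claim that $R_\delta(\{y\})\subseteq y+\varepsilon B$ for small $\delta$.

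Otherwise there are $\delta_j$-paths from $\{y\}$, with $\delta_j\to0$, that leave this ball. Along a subsequence, the terms just before and just after the first exit converge to points $a,b\in M$. By (5.4), $d(y-a,P_E)\le2\kappa\|\ell\|\|y-a\|$. Then (5.2) gives $a=y$. Hence $y-b\in\operatorname{cl}E$ and $\|y-b\|\ge\varepsilon$, contrary to $y\in\operatorname{Min}_{\operatorname{cl}E}M$.

By Step 1, $d(y,EMin\,M_n)\le2\varepsilon$ for large $n$. Since $\varepsilon$ is arbitrarily small and lower limits are closed, the first assertion follows.

*Step 3.* Let $y\notin\operatorname{cl}Z_E$, and choose $\varepsilon\le r/4$ such that $y+2\varepsilon B$ misses $Z_E$. Put $\delta_n=\varepsilon/n$. By Step 1, for every $a\in M$ some $\delta_n$-path from $\{a\}$ ends outside $y+\varepsilon B$. Choose one such path for each $a$ in a finite $\delta_n$-net of $M$, and let $D_n$ be the set of all their terms. Then $d_H(D_n,M)\le2\delta_n$ and $D_n\cap(y+\varepsilon B)\subset D_n+\operatorname{int}E$.

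Apply Theorem 3.2. For large $n$, part (i) gives
$$M_n\cap(y+\tfrac\varepsilon2B)\subset D_n+\operatorname{int}E+C\subseteq M_n+\operatorname{int}E.$$
So no point of this ball is weak $E$-minimal in $M_n$. □

If $E$ is closed, then $Z_E=EMin\,M$. For admissible perturbations, Theorem 5.2 therefore recovers [18, Theorem 5.1], shows that its bound is exact, and extends it to nonclosed sets satisfying (B).

We turn to Borwein points. From now on, paths are taken with $H=K$, and (B) is not assumed.

**Definition 5.3.** A nonempty compact set $T\subseteq M$ is a *trap* if there is $\rho>0$ such that
$$t\in T,\quad m\in M,\quad t-m\in\operatorname{cl}K\cup(P\cap\rho B)\quad\Longrightarrow\quad m\in T.$$

The set $M$ is a trap. A singleton $\{y\}$ is a trap exactly when $y$ belongs to
$$Z:=\operatorname{Min}_{\operatorname{cl}K}M\cap\operatorname{LMin}_PM.$$

**Lemma 5.4.** (i) *For $a\in M$ and $\delta>0$, the set $M\cap\operatorname{cl}R_\delta(\{a\})$ is a trap.*

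(ii) *If $T$ is a trap and $\varepsilon>0$, then $R_\delta(T)\subseteq T+\varepsilon B$ for all small $\delta$.*

*Proof.* (i) This set is the zero set of $u$ in $M$, and it contains $a$. By Lemma 5.1, it is a trap with $\rho=\delta/4$.

(ii) Suppose that there are $\delta_j$-paths from $T$, with $\delta_j\to0$, ending outside $T+\varepsilon B$. Cover $M$ by finitely many, say $s$, open balls of diameter at most $\rho$. For large $j$, they cover $N_{\delta_j}$.

In the $j$-th path $w_0,\dots,w_\nu$, select indices as follows. Put $i_1=0$. Given $i_p$, choose a ball containing $w_{i_p}$, and let $l_p$ be the last index whose term lies in that ball. If $l_p<\nu$, put $i_{p+1}=l_p+1$. No ball is chosen twice, so the process stops with $l_q=\nu$ for some $q\le s$.

Along a subsequence, $q$ is constant, $w_{i_p}\to a_p\in M$ and $w_{l_p}\to b_p\in M$. Sums of elements of $K$ lie in $P$, so
$$a_1\in T,\qquad a_p-b_p\in P\cap\rho B\ \ (p\le q),\qquad b_p-a_{p+1}\in\operatorname{cl}K\ \ (p<q).$$
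By induction, $b_q\in T$. But $d(b_q,T)\ge\varepsilon$, a contradiction. □

**Lemma 5.5.** *Assume* (A), *and let the perturbation be admissible. Then each $BEMin\,M_n$ is nonempty. For every trap $T$, there are $y_n\in BEMin\,M_n$ with $d(y_n,T)\to0$.*

*Proof.* The closed linear span $W_0$ of the sets $M_n$ is separable. By Lemma 2.5, there is $\ell\in W^*$ positive on $K\cap W_0$. Every minimizer of $\ell$ on $M_n$ is Borwein $E$-minimal, which gives nonemptiness.

Given $\varepsilon>0$, choose $\delta\le\varepsilon$ with $R_\delta(T)\subseteq T+\varepsilon B$. Take $u$ from (5.1) and $\eta>0$ with $\eta\operatorname{diam}\ell(N_\delta)<\delta/2$. Let $n$ be so large that $d_H(M_n,M)<\delta/2$, and let $y$ minimize $\varphi=u+\eta\ell$ on $M_n$. Since $u$ vanishes somewhere on $M_n$, we have $u(y)<\delta/2$. Thus $d(y,T)\le2\varepsilon$.

Suppose that $y\notin BEMin\,M_n$. Then there are $m_j\in M_n$ and $t_j>0$ such that $k_j=(y-m_j)/t_j$ converges to some $k\in K\cap W_0$. By Lemma 5.1(i),
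$$u(m_j)\le u(m_j+t_jk)\le u(y)+t_j\|k-k_j\|.$$
Consequently,
$$\varphi(m_j)-\varphi(y)\le t_j\big(\|k-k_j\|-\eta\ell(k_j)\big)<0$$
for large $j$. This contradicts the choice of $y$. Since $\varepsilon$ was arbitrary, the lemma follows. □

Call a closed set $L\subset W$ *attainable* if $BEMin\,M_n\xrightarrow{P.K.}L$ for some admissible perturbation. The next theorem is our main result.

**Theorem 5.6.** *Let $E$ be any improvement set, and let $L$ be closed.*

(i) *If* (A) *holds, then $L$ is attainable if and only if $L\subseteq\operatorname{Min}_{\operatorname{int}K}M$ and $L$ meets every trap.*

(ii) *If* (A) *fails, then $L$ is attainable if and only if $L\subseteq\operatorname{Min}_{\operatorname{int}K}M$ and $L$ is either empty or a Hausdorff limit of finite sets $F$ with $(F-F)\cap K=\emptyset$.*

*Proof.* In both cases, $L\subseteq\operatorname{Min}_{\operatorname{int}K}M$ is necessary by Theorem 4.1.

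(i) An attainable set meets every trap, by Lemma 5.5 and the compactness of traps.

Conversely, let $L$ have the stated properties. It is compact, and it is nonempty because it meets the trap $M$. Fix $\delta>0$ and finite $\delta$-nets $F\subseteq L$ of $L$ and $F_0\subseteq M$ of $M$. By Lemma 5.4(i), $L$ meets $\operatorname{cl}R_\delta(\{a\})$ for every $a\in F_0$. So some $\delta$-path from $\{a\}$ ends within $2\delta$ of $F$. Choose one such path for each $a\in F_0$, and let $D^0$ be the set of all their terms.

Take $\ell\in W^*$ positive on $K\cap\operatorname{span}(F\cup\{e\})$. Scale it so that $\ell(e)<1$ and $|\ell|\le\delta$ on $F$. For $z\in F$, put
$$\tau(z)=3\delta+\ell(z)\in[2\delta,4\delta],\qquad z'=z-\tau(z)e.$$
Let $F'=\{z':z\in F\}$ and $D=D^0\cup F'$. Then
$$d_H(D,M)\le4\delta\|e\|,\qquad d_H(F',L)\le5\delta\|e\|.$$
We claim that
$$BEMin\,D=\operatorname{Min}_{\operatorname{int}K}D=F'.\tag{5.5}$$

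First, $D^0\subset D+\operatorname{int}K$. This is clear for a term that has a successor in its path. A last term $w$ is within $2\delta$ of some $z\in F$, and then $w-z'=\tau(z)e+(w-z)\in\operatorname{int}C$.

Next, suppose that $z'-w\in K$ with $z\in F$ and $w\in D^0$. Choose $m\in M$ with $\|w-m\|<\delta$. Then
$$z-m=(z'-w)+\big(\tau(z)e+w-m\big)\in K+\operatorname{int}C\subseteq\operatorname{int}K,$$
which contradicts $z\in\operatorname{Min}_{\operatorname{int}K}M$.

Finally, suppose that $z_1'-z_2'\in K$ with $z_1,z_2\in F$. Then $0<\ell(z_1'-z_2')=(1-\ell(e))\,\ell(z_1-z_2)$. Hence
$$z_1-z_2=(z_1'-z_2')+\ell(z_1-z_2)\,e\in\operatorname{int}K,$$
which is again impossible.

Since $D$ is finite, these three facts prove (5.5). Carry out the construction with $\delta=1/n$ to obtain $D_n$ and $F_n'$. Theorem 3.2 gives an admissible perturbation with
$$BEMin\,M_n=\operatorname{Min}_{\operatorname{int}K}M_n=F_n'\xrightarrow{P.K.}L.\tag{5.6}$$

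(ii) Let $L\neq\emptyset$ be attainable. For large $n$, a given finite net of $L$ is approximated as closely as desired by a finite subset $F$ of $BEMin\,M_n$. Such a set satisfies $(F-F)\cap K=\emptyset$. This proves necessity.

Conversely, choose finite sets $F_n$ of this kind and positive numbers $\delta_n\to0$ with $d_H(F_n,L)\le\delta_n$. If $L=\emptyset$, take $F_n=\emptyset$ and $\delta_n=1/n$. With $Q$ from Lemma 2.5(ii), put
$$G_n=M+2\delta_ne+\delta_nQ,\qquad D_n=F_n\cup G_n.$$
No point of $G_n$ is Borwein $E$-minimal in $D_n$.

Let $y\in F_n$, and choose $z\in L$ within $\delta_n$ of $y$. If $y-(m+2\delta_ne+\delta_nq)\in\operatorname{cl}K$ with $m\in M$ and $q\in Q$, then
$$z-m\in\operatorname{cl}K+(2\delta_ne+\delta_nq+z-y)\subseteq\operatorname{int}K,$$
which is impossible. So the compact set $y-G_n$ misses $\operatorname{cl}K$, and $y$ is an isolated Borwein $E$-minimal point of $D_n$. Theorem 3.2 now gives a perturbation with $BEMin\,M_n=F_n$. □

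When $P$ is pointed, the answer is explicit.

**Theorem 5.7.** *Assume that $P$ is pointed. Every admissible perturbation satisfies*
$$\operatorname{cl}Z\subseteq\liminf_{n\to\infty}BEMin\,M_n\subseteq\limsup_{n\to\infty}BEMin\,M_n\subseteq\operatorname{Min}_{\operatorname{int}K}M.$$
*A closed set $L$ is attainable if and only if $Z\subseteq L\subseteq\operatorname{Min}_{\operatorname{int}K}M$. In particular, $BEMin\,M\subseteq\liminf BEMin\,M_n$ for all admissible perturbations if and only if $BEMin\,M\subseteq\operatorname{cl}Z$.*

*Proof.* Each point of $Z$ forms a trap, so the inclusions follow from Lemma 5.5 and Theorem 4.1.

By Theorem 5.6(i), it remains to show that every trap $T$ meets $Z$. Let $W_0$ be the closed linear span of $M$, and take $\ell\in W^*$ positive on $(P\cap W_0)\setminus\{0\}$. Let $y$ minimize $\ell$ on $T$. If $m\in M$ and $y-m\in\operatorname{cl}K\cup(P\cap\rho B)$, then $m\in T$ and $y-m\in P\cap W_0$. Hence $m=y$, and $y\in Z$. □

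**Corollary 5.8.** (i) *The inclusion $BEMin\,M\subseteq\liminf BEMin\,M_n$ holds for all data if and only if $K\cup\{0\}$ is a closed convex pointed cone.*

(ii) *Restrict the data, as in* [18, Theorem 5.2], *to those for which every $BEMin\,M_n$ is nonempty. Then the inclusion always holds if and only if either $K\cup\{0\}$ is a closed convex pointed cone or*
$$K\cup(-\operatorname{int}K)=W\setminus\{0\}.\tag{5.7}$$

*Proof.* (i) If $K\cup\{0\}$ is such a cone, it equals $P$. Then $Z=\operatorname{Min}_KM\supseteq BEMin\,M$, and Theorem 5.7 applies.

Conversely, assume the inclusion for all data. Then $\emptyset$ is not attainable for $M=\{0\}$, so (A) holds by Theorem 5.6(ii). Suppose that $p\in P\setminus(K\cup\{0\})$, and let $M=[0,p]$. Then $p\in BEMin\,M$. Small steps along the segment show that every trap contains $0$. Moreover, $0\in\operatorname{Min}_{\operatorname{int}K}M$ by (A). So $\{0\}$ is attainable, a contradiction. Thus $P=K\cup\{0\}$, and (A) says that this cone is pointed.

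(ii) Under (A), nonemptiness is automatic, so the condition in (i) is necessary. Suppose that both (A) and (5.7) fail. Choose $v\ne0$ with $v\notin K$ and $-v\notin\operatorname{int}K$, and let $M=\{0,v\}$. Then $v\in BEMin\,M$. However, the proof of Theorem 5.6(ii) gives a perturbation with $BEMin\,M_n=\{0\}$ for all $n$.

It remains to prove that (5.7) is sufficient. Let $y\in BEMin\,M$ and choose $y_n\in BEMin\,M_n$. This sequence is relatively compact by Lemma 3.1. By Theorem 4.1, each cluster point $y'$ satisfies $y-y'\notin K$ and $y'-y\notin\operatorname{int}K$. Hence $y'=y$, and $y_n\to y$. □

The following example shows that the loss of lower convergence already occurs for smooth single-valued objectives and a fixed feasible set.

**Example 5.1.** Let $W=\mathbb R^3$, $C=\mathbb R^3_+$ and
$$K=\{w\ne0:\ w_1\ge0,\ w_2\ge0,\ w_3+\max\{w_1,w_2\}\ge0\},$$
$$E=\{w\in K:\ 2w_1+2w_2+w_3\ge1\}.$$
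Then $E$ is a closed improvement set generating $K$. It is stable under multiplication by $\lambda\ge1$. Each of its points is such a multiple of a point of the bounded set $\{w\in K:2w_1+2w_2+w_3=1\}\subset\partial E$. So hypothesis (iii) of [18, Theorem 5.2] holds. The cone
$$P=\{w:\ w_1\ge0,\ w_2\ge0,\ w_1+w_2+w_3\ge0\}$$
is pointed.

Let $v=(2,2,-3)\in P\setminus K$, let $S_n=S=[0,1]$, and put
$$f(x)=xv,\qquad f_n(x)=xv+\frac1n\Big(2\sin nx,\ -2\sin nx,\ -\frac12\sin2nx\Big).$$
Since $\pm v\notin K$, we have $BEMin\,M=M=[0,v]$. With $c=\cos nx$,
$$f_n'(x)=(2+2c,\ 2-2c,\ -2-2c^2)\in K,$$
because $2|c|-2c^2\ge0$. For $x>0$, this vector lies in $\operatorname{clcone}(f_n(x)-M_n)$. Therefore $BEMin\,M_n=\{0\}$, the set being nonempty by Lemma 5.5.

All hypotheses of [18, Theorem 5.2] hold, but its conclusion fails. The proof given there assumes that a nonminimal point is dominated by a Borwein $E$-minimal one, which is not true here. In agreement with Theorem 5.7, $Z=\{0\}$.

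If instead $S=[0,1]\cup[2,3]$, then $\operatorname{Min}_PM=\{0\}$, $Z=\{0,2v\}$ and $\operatorname{Min}_{\operatorname{cl}K}M=M$. So neither $K$ nor its convex hull alone describes the points that survive all perturbations.

Two-sided convergence nevertheless holds for most objectives. We use Fort's theorem [7]: an upper semicontinuous map from a complete metric space to the nonempty compact subsets of a metric space is lower semicontinuous on a residual set. For weak efficiency under a convex cone, this use of the theorem goes back to Yu [19].

**Corollary 5.9.** *Assume* (A), *and fix $A$ and $S$. In the space of continuous maps $f:A\rightrightarrows W$ with nonempty compact values, equipped with the uniform Hausdorff metric, there is a residual set of $f$ for which every admissible perturbation satisfies*
$$BEMin\,f_n(S_n)\xrightarrow{P.K.}\operatorname{cl}BEMin\,f(S).$$

*Proof.* The space is complete. The map $\Phi(f)=\operatorname{Min}_{\operatorname{int}K}f(S)$ has nonempty compact values. It is upper semicontinuous by Lemma 3.1 and (4.1).

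Let $\Phi$ be lower semicontinuous at $f$, and let $L$ be attainable. By (5.6), with $S_n=S$, there are continuous maps $f_n\to f$ uniformly such that $\Phi(f_n)\xrightarrow{P.K.}L$. So $L=\Phi(f)$.

For any admissible perturbation, the sets $BEMin\,M_n$ lie in the compact set $M\cup\bigcup_nM_n$. Every subsequence therefore has a convergent subsequence, whose limit is attainable and so equals $\Phi(f)$. Hence the whole sequence converges to $\Phi(f)$. The constant perturbation shows that $\Phi(f)=\operatorname{cl}BEMin\,f(S)$. □

## 6 Scalarization

In this section, we describe the stable set $\operatorname{cl}Z$ of Theorem 5.7 through the scalar problems
$$(SP)_u:\qquad\min u(y)\quad\text{s.t. }y\in M.$$
Call $u:W\to\mathbb R$ *monotone near $M$* if there is $\sigma>0$ such that $u(w')\le u(w)$ whenever $w-w'\in K$ and $w'\in N_\sigma$.

**Theorem 6.1.** *Assume that $P$ is pointed. Then $y\in\operatorname{cl}Z$ if and only if, for every $\varepsilon>0$, there is a Lipschitz function $u$, monotone near $M$, such that all solutions of $(SP)_u$ lie in $y+\varepsilon B$.*

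*Proof.* Let $y\in\operatorname{cl}Z$, and choose $z\in Z$ within $\varepsilon/2$ of $y$. By Lemma 5.4(ii), $R_\delta(\{z\})\subseteq z+\frac\varepsilon2B$ for some $\delta$. The function (5.1) with $T=\{z\}$ is monotone near $M$ by Lemma 5.1. Its minimizers on $M$ lie in $\operatorname{cl}R_\delta(\{z\})\subseteq y+\varepsilon B$.

Conversely, let $u$ be as stated. By continuity, it satisfies Lemma 5.1(i) with $\delta=2\sigma$. The proof of Lemma 5.1(ii) uses only this property and continuity, so that part holds too. Hence the solution set of $(SP)_u$ is a trap. By the proof of Theorem 5.7, it contains a point of $Z$. Thus $d(y,Z)\le\varepsilon$ for every $\varepsilon>0$. □

**Remark 6.2.** Monotonicity cannot be required on all of $W$ in Theorem 6.1. A continuous function that is $K$-monotone on $W$ is $P$-monotone. In the last part of Example 5.1, it therefore satisfies $u(0)\le u(m)$ for all $m\in M$, and it cannot single out the stable point $2v$.
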